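# Connectivity Linear in the Number of Maneuver Parameters Suffices for Local Bearing-Only Entrapping Control of Generic Formations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies target entrapping by uncertain double-integrator followers that measure only bearings, exchange no messages, and are not told the current maneuver. The maneuvers may range over any real-analytic family with $m$ parameters that is nondegenerate and identifiable from bearings. Examples include affine maneuvers, morphing among several shapes, and classes of polynomial deformations. We prove that a single graph condition suffices for all such families in $\mathbb R^d$: each follower has $2(d+1)m$ disjoint directed sensing paths to the leaders. For almost every nominal configuration, a sampled-data controller then locally tracks maneuvers with bounded acceleration and deformation rate, within a compact range of scales and collision-free shapes. The followers need a common orientation and clock, but no persistent excitation. The ultimate position error is at most proportional to the bearing noise plus the squared sampling period. With exact bearings and sampling periods tending to zero, the errors vanish and the inputs stay bounded. The connectivity bound does not depend on the number of agents, and for fixed $d$ its linear order in $m$ is optimal.

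## 1 Introduction

A team that entraps a moving target must be able to change shape. In affine formation control, the leaders select the maneuver and the followers reproduce it without knowing it [2, 3]. For displacement measurements the graph requirement is understood: each follower of a generic formation needs $d+1$ disjoint paths to the leaders [2].

Less is known when only bearings are measured. Su, Yang, Zhu, Chen and Yu [1] approach affine entrapping by estimating the distances and inserting them into a stress-matrix controller. They use communicated velocities, an undirected graph, and maneuvers designed to keep every bearing persistently exciting. Persistent excitation also underlies the time-varying formations of [4, 5]. Bearing-only tracking laws without excitation, such as [6] and the recent communication-free design [7], keep the desired bearings constant, so the shape cannot deform.

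These works leave open which sensing graphs allow *unknown deformations* to be followed from bearings alone. The difficulty is that a follower cannot tell a formation error from a maneuver. Each follower may explain what it sees by a different maneuver, so all of them may be satisfied while the formation is wrong.

The closest mathematical results concern undirected rigidity. Lovász and Yemini [8] proved that 6-connected graphs are generically rigid in the plane. Villányi [9] proved that $d(d+1)$-connectivity suffices in $\mathbb R^d$, and [10] gives a connectivity theorem for low-rank matrix completion. In those problems each edge prescribes a fixed quantity. Here the edges are directed, no edge has a prescribed bearing, and the maneuvers need not form a group.

The contributions are as follows. **i)** For every nondegenerate analytic family and almost every configuration, $2(d+1)m$ disjoint paths guarantee that any first-order formation error is noticed by a follower that is itself displaced. This holds simultaneously for all shapes in the family (Theorems 1 and 2). **ii)** If the family is also identifiable from bearings, we obtain local, collision-free tracking under bounded uncertainties, without velocity measurements, communication or excitation (Theorem 3). **iii)** For no such family can the path count be lowered below $m/d$ (Proposition 1).

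The proof of Theorem 1 borrows Villányi's scheme of adding implied edges, discarding redundant vertices, and counting along a random order. Two ingredients are added. A limit in which an observer approaches an observed agent replaces the edge-splitting operation of rigidity theory. An argument using incoming edges handles the directed graph.

*Notations:* For $a,b\in\mathbb R^d$, $a\wedge b=ab^{\mathrm T}-ba^{\mathrm T}$, which vanishes exactly when $a,b$ are linearly dependent. We abbreviate $C\cup\{j\}$ and $C\setminus\{j\}$ to $C+j$ and $C-j$, and write $z_C=(z_j)_{j\in C}$. An $m$-set has $m$ elements. "Analytic" means real-analytic, and "almost every" refers to Lebesgue measure.

## 2 Problem Formulation

The $n$ agents form a set $\mathcal V$, divided into leaders $\mathcal V_l$ and followers $\mathcal V_f$. They move in $\mathbb R^d$ with $d\ge2$. As in [1], the leaders stay on their desired trajectories, and the followers obey
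$$\dot p_i=v_i,\qquad \dot v_i=u_i+\Delta_i,\tag{1}$$
where $\Delta_i(t)$ is an unknown measurable uncertainty.

The sensing graph $\mathcal G$ has an edge from follower $i$ to each agent $j\in\mathcal N_i$. Follower $i$ measures only
$$y_i=\operatorname{col}\Big(\frac{p_j-p_i}{\|p_j-p_i\|}\Big)_{j\in\mathcal N_i}+w_i,\qquad \|w_i(t)\|\le\varepsilon .\tag{2}$$
The followers share an orientation and a clock. They do not sense the target, whose position is $p_0(t)$.

Let $\Omega\subset\mathbb R^{d'}$ be open and connected, let $\Theta$ be a second countable analytic manifold of dimension $q$, and let $\Psi:\Theta\times\Omega\to\mathbb R^d$ be analytic. Each agent has a constant label $r_i\in\Omega$, and $r=(r_i)_{i\in\mathcal V}$ is the nominal configuration.

**Definition 1 (Entrapping Formation).** A *maneuver* consists of a translation $b(t)\in\mathbb R^d$, a scale $c(t)>0$ and a shape $\theta(t)\in\Theta$. Its entrapping formation is
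$$p_i^*(t)=b(t)+c(t)\Psi(\theta(t),r_i),\qquad \frac1n\sum_{i\in\mathcal V}p_i^*(t)=p_0(t).\tag{3}$$
The number of maneuver parameters is $m=q+d+1$.

Put $\Psi_x(\theta,y)=\Psi(\theta,y)-\Psi(\theta,x)$.

**Assumption 1.** The family has the following properties.

1. *Nondegeneracy.* $D_y\Psi(\theta,y)$ has rank $d$ everywhere.
2. *Identifiability.* Let $x\in\Omega$. If $\Psi_x(\theta,y)$ and $\Psi_x(\theta',y)$ are nonzero and point in the same direction for all $y$ in a nonempty open set, then $\theta=\theta'$. If $\zeta\in T_\theta\Theta$ and $\Psi_x(\theta,y)\wedge D_\theta\Psi_x(\theta,y)\zeta=0$ for all $y$, then $\zeta=0$.

**Remark 1.** Identifiability says that an agent seeing a whole continuum of correctly placed agents could recognize the shape. It does not involve the graph. The nonsingular affine maneuvers of [1] satisfy Assumption 1 with $m=d^2+d$; see Section 5.

**Problem 1.** Find a condition on $\mathcal G$, and inputs $u_i$ using only time and the past of $y_i$, under which the followers track (3). The design may use $\Psi$, $r$ and $\mathcal G$, but not the signals $b,c,\theta,p_0$.

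## 3 Main Methods

### 3.1 Conditions on the graph and the trajectories

The graph is *$k$-rooted* if from every follower $i$ there are $k$ directed paths to leaders that pairwise share only $i$. Let $\Theta_r$ be the open set of shapes for which the points $\Psi(\theta,r_i)$ are distinct. Fix a compact set $\Theta_0\subset\Theta_r$, numbers $0<c_1\le c_2$, and a Riemannian metric on $\Theta$.

*Condition 1:* $\mathcal G$ is $2(d+1)m$-rooted.

*Condition 2:* The function $(\theta,c)$ takes values in $\Theta_0\times[c_1,c_2]$ and is $L$-Lipschitz. Each $\dot p_i^*$ is $L$-Lipschitz, and $\|\Delta_i\|\le L$.

Condition 1 allows directed cycles. By Menger's theorem, it holds for every $2(d+1)m$-connected undirected graph with any choice of that many leaders. Condition 2 allows the maneuver to stop, and the bound $L$ may be arbitrarily large.

### 3.2 Shape estimator using bearing measurements

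The following dimension argument is in the spirit of Sontag's identification theorem [11].

**Lemma 1.** Let $P,Y$ be second countable analytic manifolds, and let $Z\subset P\times Y\times\Omega^N$ be defined by finitely many analytic equations and strict inequalities. Suppose that its projection to $\Omega^N$ has positive measure. Then there are $\pi\in P$, a set $T$ of at most $\dim P$ indices, and a nonempty open set of values of $(r_j)_{j\notin T}$, each of which extends to a point of $Z$ with first coordinate $\pi$.

*Proof.* A semianalytic set is a countable union of analytic submanifolds [12]. By Sard's theorem, the projection of one of these to $\Omega^N$ is a submersion somewhere. Hence it has a smooth local section $r\mapsto(\pi(r),y(r),r)$. On a smaller open set, $\pi(r)$ has constant rank. A level set there has codimension at most $\dim P$, so it is locally a graph over all but at most $\dim P$ scalar coordinates. Let $T$ contain the indices of the omitted coordinates. ∎

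Such projections are $\sigma$-compact, so Fubini's theorem applies to them.

For $\theta\in\Theta_r$, let $\gamma_i(\theta)$ be the noise-free measurement (2) in formation (3). It does not depend on $b$ or $c$.

**Lemma 2.** Under Assumption 1, if $|\mathcal N_i|\ge2q+1$, then $\gamma_i$ is an injective immersion for almost every $r$.

*Proof.* Fix $r_i=x$. Suppose injectivity fails for a set of neighbor labels of positive measure. Apply Lemma 1 with $P=\{(\theta,\theta'):\theta\ne\theta'\}$, expressing equal directions by a zero wedge and a positive inner product. Some neighbor lies outside $T$. Thus two fixed distinct shapes give the same direction on an open set of labels, contrary to identifiability.

For immersivity, take $P$ to be the nonzero tangent vectors of $\Theta$. The same argument makes $\Psi_x\wedge D_\theta\Psi_x\zeta$ vanish on an open set, hence on $\Omega$, for some $\zeta\neq0$. This again contradicts identifiability. Finally, integrate over $x$. ∎

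Condition 1 gives $|\mathcal N_i|\ge 2q+1$. Thus $\gamma_i$ embeds a relatively compact open neighborhood $\Theta_1$ of $\Theta_0$. The tubular neighborhood theorem gives a smooth estimator $\hat\theta_i$, defined near $\gamma_i(\Theta_1)$, with $\hat\theta_i\circ\gamma_i=\mathrm{id}$ on $\Theta_1$. The residual
$$R_i(y)=y-\gamma_i(\hat\theta_i(y))\tag{4}$$
vanishes on every desired view. At $\gamma_i(\theta)$, the kernel of $DR_i$ is the image of $D\gamma_i(\theta)$.

### 3.3 Estimation-based controller

The controller uses gain matrices $G_i^\sigma$ and smooth weights $\chi_\sigma:\Theta\to[0,1]$, for $\sigma=1,\dots,\nu$, together with an integer $\tau$. These are chosen offline in Lemma 5. Put
$$\alpha_i^\sigma(y)=\chi_\sigma(\hat\theta_i(y))\,G_i^\sigma R_i(y)\in\mathbb R^d .$$

Time is divided into rounds $\ell=0,1,\dots$, with sampling periods satisfying
$$\tfrac34h_\ell\le h_{\ell+1}\le h_\ell,\qquad \sum_\ell h_\ell=\infty.\tag{5}$$
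For example, $h_\ell$ may be constant or equal to $3h_0/(\ell+3)$. A round consists of $\tau$ cycles with $\sigma=1$, then $\tau$ cycles with $\sigma=2$, and so on.

A cycle of round $\ell$ lasts $2h$, where $h=h_\ell$. If it starts at time $t$, follower $i$ applies $u_i=0$ on $[t,t+h)$ and then, for $0\le s<1$,
$$u_i(t+h+sh)=\frac{(4-6s)\,\alpha_i^\sigma(y_i(t))+(18s-10)\,\alpha_i^\sigma(y_i(t+h))}{h^2}.\tag{6}$$

## 4 Stability Analysis

### 4.1 Undetected errors at a fixed shape

Fix $\theta$ and put $f=\Psi(\theta,\cdot)$. Let $\mathcal X$ be the space of maps $\Omega\to\mathbb R^d$ spanned by the $d$ constant coordinate vectors, $f$, and the $q$ derivatives $\partial\Psi/\partial\theta_a$. These $m$ maps generate the infinitesimal maneuvers.

Let $z_j\in\mathbb R^d$ be displacements. We say that $\xi\in\mathcal X$ *explains $z_C$ from $x\in\Omega$* if
$$(f(r_j)-f(x))\wedge(z_j-\xi(r_j))=0\qquad(j\in C).\tag{7}$$
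Follower $i$ *accepts* $z$ if some $\xi_i\in\mathcal X$ with $\xi_i(r_i)=z_i$ explains $z_{\mathcal N_i}$ from $r_i$. In that case its bearings change, to first order, as they would under a maneuver. A *flex* is a displacement that is zero on the leaders and is accepted by all followers.

We next specify genericity. Take the countable field generated by the components of the $m$ spanning maps at the rational points of $\Omega$. A function of finitely many labels is *admissible* if it is a polynomial, over this field, in the components of the spanning maps at those labels. A tuple is *generic* if every admissible function vanishing there vanishes identically. We use three facts.

- Almost every tuple is generic, by analyticity. Subtuples and permutations of generic tuples are generic.
- If $r$ is generic, then $(r,x)$ is generic for almost every $x$. Indeed, suppose $F$ is admissible and $F(r,\cdot)\equiv0$. For rational $x$, the function $F(\cdot,x)$ is admissible and vanishes at $r$, so it is identically zero. Hence $F\equiv0$.
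- A matrix of admissible functions, with finitely many columns and countably many rows, has its maximum rank at every generic tuple.

Define
$$\mathcal K(x)=\{\xi\in\mathcal X:(f(y)-f(x))\wedge\xi(y)=0\text{ for all }y\in\Omega\}.$$

**Lemma 3.** Assume nondegeneracy. Every $\xi\in\mathcal K(x)$ has $\xi(x)=0$. For each $x$ and almost every $m$-tuple $r_M$, any $\xi$ explaining the zero displacement on $M$ from $x$ lies in $\mathcal K(x)$. The same holds whenever $(r_M,x)$ is generic.

*Proof.* Put $y=x+ta$, divide by $t$, and let $t\to0$. This gives $Df(x)a\wedge\xi(x)=0$ for all $a$. Since $Df(x)$ is onto and $d\ge2$, we get $\xi(x)=0$.

Now impose the equations (7) with $z=0$, one label at a time. While the solution space is larger than $\mathcal K(x)$, almost every next label lowers its dimension. Thus $m$ labels suffice. The space $\mathcal K(x)$ is cut out by the admissible equations with rational $y$. The two systems have equal rank for almost every $(r_M,x)$, and hence for every generic one. ∎

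For the rest of this subsection, $r$ is generic and nondegeneracy is assumed. For an $m$-set $M$, regard (7) with $C=M$ as a linear system for the $m$ coefficients of $\xi$. Let $\Xi_M(x)z\in\mathcal X$ be its Moore–Penrose solution, and set
$$\Lambda_M(x)z=(\Xi_M(x)z)(x).$$
Both operators are continuous near any $x$ for which $(r_M,x)$ is generic, since the rank is maximal there. In particular, they are continuous near $r_j$ for $j\notin M$. By Lemma 3, if $i$ accepts $z$ and $M\subset\mathcal N_i$, then
$$\xi_i-\Xi_M(r_i)z\in\mathcal K(r_i),\qquad z_i=\Lambda_M(r_i)z.\tag{8}$$

Let $Z_C$ be the space of displacements $z_C$ that can be explained from almost every $x$. Let $\rho$ be the generic rank of the coefficient matrix of (7). When $(r_C,x)$ is generic, (7) is solvable exactly when the $(\rho+1)$-minors of its augmented matrix vanish. These minors are linear in $z_C$ and analytic in $x$. They vanish for almost every $x$ exactly when they vanish for all rational $x$, and then they vanish for all $x$.

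Consequently, $Z_C$ is the kernel of an admissible matrix in $r_C$. Its elements can be explained from *every* $x$ with $(r_C,x)$ generic. They also restrict to elements of $Z_B$ for $B\subset C$.

**Lemma 4.**

1. If $z_C\in Z_C$, $M\subset C$ is an $m$-set, and $j\in C\setminus M$, then $z_j=\Lambda_M(r_j)z$.
2. If $z_B\in Z_B$, $z_C\in Z_C$ and $|B\cap C|\ge m$, then $z_{B\cup C}\in Z_{B\cup C}$.
3. If $|C|\ge(d+1)m$ and $j\notin C$, every element of $Z_C$ extends to an element of $Z_{C+j}$.

*Proof.* (1) By Lemma 3, for almost every $x$ the map $\Xi_M(x)z$ explains all of $z_C$. Thus
$$(f(r_j)-f(x))\wedge\big(z_j-(\Xi_M(x)z)(r_j)\big)=0.$$
By continuity this holds for all $x$ near $r_j$. Put $x=r_j+ta$, divide by $t$, and let $t\to0$. The vector $z_j-\Lambda_M(r_j)z$ has zero wedge with every $Df(r_j)a$, so it is zero.

(2) For almost every $x$, explanations of $z_B$ and $z_C$ differ by an element of $\mathcal K(x)$. Either one therefore explains both.

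(3) The dimension of $Z_B$ depends only on $|B|$; call it $\beta(|B|)$. By (1), the restriction $Z_{B+j}\to Z_B$ is injective when $|B|\ge m$. Hence
$$dm\ge\beta(m)\ge\beta(m+1)\ge\dots\ge0 .$$
So $\beta(s)=\beta(s+1)$ for some $m\le s\le(d+1)m$. Choose an $s$-set $B\subset C$, extend $z_B$ to $B+j$, and apply (2). ∎

**Theorem 1.** Suppose the family is nondegenerate, $r$ is generic for the fixed shape $\theta$, and $\mathcal G$ is $k$-rooted with $k=(2d+1)m+1$. Then every flex is zero.

*Proof.* Let $\mathcal F$ be the space of flexes. Add edges for as long as this leaves $\mathcal F$ unchanged. The graph stays $k$-rooted.

*Step 1: Clusters.* Call a set $C$ *coherent* if $z_C\in Z_C$ for all $z\in\mathcal F$. A *cluster* is a maximal coherent set with at least $k$ elements. Clusters have the following properties.

- **(a)** Distinct clusters share fewer than $m$ agents.
- **(b)** Let $M$ be an $m$-subset of a cluster $C$, and let $j\notin M$. If $z_j=\Lambda_M(r_j)z$ for all $z\in\mathcal F$, then $j\in C$.
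- **(c)** If a follower $i$ has at least $m$ neighbors in a cluster $C$, then $i\in C$ and $C-i\subset\mathcal N_i$.

Property (a) follows from Lemma 4(2). For (b), parts (3) and (1) of that lemma show that $C+j$ is coherent. In (c), membership follows from (8) and (b). Moreover, $z_{C-i}$ can be explained from $r_i$, and by Lemma 3 the explanation differs from $\xi_i$ by an element of $\mathcal K(r_i)$. So $\xi_i$ explains $z_{C-i}$, and the edges from $i$ to $C-i$ have already been added.

*Step 2: Idle followers.* Call a follower $i$ *idle* if it lies in exactly one cluster $C$, has $\mathcal N_i\subset C$, and every follower $v$ with $i\in\mathcal N_v$ satisfies $C-v\subset\mathcal N_v$. The other followers are *active*. Write $B^\circ$ for a set $B$ with its idle followers removed. Then, for every cluster $C$ and follower $v$,
$$|C^\circ|\ge k,\qquad |\mathcal N_v^\circ|\ge k-1.\tag{9}$$

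The first bound is clear if $C$ has no idle member. Otherwise, take the $k$ paths from such a member to the leaders. All neighbors of an idle member of $C$ lie in $C$. So the first non-idle agent on each path lies in $C$, and these $k$ agents are distinct. For the second bound, either $v$ has no idle neighbor and $|\mathcal N_v|\ge k$, or $C^\circ-v\subset\mathcal N_v^\circ$ for some cluster $C$.

If there are no active followers, every follower shares a cluster with at least $k$ leaders. Lemma 4(1) then gives $\mathcal F=0$. It remains to rule out active followers.

*Step 3: Adding one follower.* For $\mathcal V_l\subset S\subset\mathcal V^\circ$, let $E(S)$ be the space of $z_S$ such that

- $z$ vanishes on the leaders;
- each follower $i\in S$ accepts $z$ when its neighbor set is reduced to $\mathcal N_i\cap S$;
- $z_{C\cap S}\in Z_{C\cap S}$ for each cluster $C$.

Every flex restricts to an element of $E(S)$, and $E(\mathcal V_l)=0$.

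Hold the graph and the list of clusters fixed. Then $E(S)$ is a projection of the kernel of an admissible matrix in $r_S$, whose unknowns are $z_S$ and the coefficients of the $\xi_i$. Its dimension is the nullity of that matrix minus the nullity of its $\xi$-columns. It is therefore the same for all generic labels.

Let $i\notin S$ be active. The restriction $E(S+i)\to E(S)$ has a kernel of dimension at most $d$. By (8) and Lemma 4(1), it is injective if $S$ contains $m$ neighbors of $i$, or $m$ members of a cluster containing $i$. In either case, equality of the two dimensions would make the restriction onto for every generic label of $i$. That would imply:

> $(\ast)$ For almost every $x$ and every $z\in\mathcal F$, the vector $z_S$ extends to an element of $E(S+i)$ computed with $x$ in place of $r_i$.

So in either case, if $(\ast)$ is false, adding $i$ lowers the dimension by at least one.

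*Step 4: A random order.* Order $\mathcal V^\circ$ uniformly at random. For an active follower $i$, let $S_i$ consist of all leaders and all predecessors of $i$. We claim that
$$\Pr\big[\dim E(S_i+i)<\dim E(S_i)\big]\ge\frac12-\frac m{2k}.\tag{10}$$
There are three cases.

*Case 1: $\mathcal N_i$ is not coherent.* Then $\mathcal N_i^\circ$ is not coherent either. Otherwise, the cluster of each idle neighbor would share at least $k-1$ agents with $\mathcal N_i^\circ$, and Lemma 4(2) would make $\mathcal N_i$ coherent.

By Lemma 4(2) again, for each $m$-set $M\subset\mathcal N_i^\circ$ we can fix $j(M)\in\mathcal N_i^\circ\setminus M$ such that $M+j(M)$ is not coherent. Let $a=|\mathcal N_i^\circ|$, and let $M$ be the first $m$ elements of $\mathcal N_i^\circ$ in the order. Given $M$, the position of $j(M)$ within $\mathcal N_i^\circ$ is uniform on $\{m+1,\dots,a\}$. Hence $j(M)$ precedes $i$ with probability
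$$1-\frac{m+1+a}{2(a+1)}=\frac12-\frac m{2(a+1)}\ge\frac12-\frac m{2k}.$$
On this event $M+j(M)\subset S_i\cap\mathcal N_i$. Statement $(\ast)$ would make this set coherent, so $(\ast)$ is false.

*Case 2: $i$ lies in distinct clusters $C_1,C_2$.* By (9), with probability at least $1-2m/k\ge\frac12-\frac m{2k}$, there are $m$-sets $M_1\subset C_1\cap S_i$ and $M_2\subset C_2\cap S_i$. On this event, $(\ast)$ and Lemma 4(1) would give
$$\Lambda_{M_1}(x)z=\Lambda_{M_2}(x)z$$
for almost every $x$ and all $z\in\mathcal F$. By (a) and $k>2m$, we can choose $j\in C_2\setminus(C_1\cup M_2)$. Letting $x\to r_j$ gives $\Lambda_{M_1}(r_j)z=z_j$. This contradicts (b).

*Case 3: Neither case applies.* Since $\mathcal N_i$ is coherent and has at least $k$ elements, it lies in a cluster $C$. By (c), $C$ contains $i$, and it is the only cluster that does. Since $i$ is active, there are a follower $v$ with $i\in\mathcal N_v$ and an agent $j\in C\setminus(\mathcal N_v+v)$.

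The follower $v$ is active. If it were idle, its cluster would contain $i$ and so equal $C$, and (c) would give $j\in\mathcal N_v$.

Consider the event that $v$ precedes $i$, and that $i$ has at least $m$ predecessors in each of $C^\circ-j$ and $\mathcal N_v^\circ$. Each of these two sets contains $i$ and has some size $a\ge k-1$. Given that $i$ has position $t\le m$ in such a set, $v$ precedes $i$ with probability $t/(a+1)$ if $v$ is outside the set, and $(t-1)/(a-1)$ otherwise. Both are at most $m/a$. Since $k-1\ge5m$, the event has probability at least
$$\frac12-\frac{2m^2}{(k-1)^2}\ge\frac12-\frac m{2k}.$$

On this event, choose an $m$-set $M\subset(C-j)\cap S_i$ and suppose $(\ast)$ holds. The extension of $z\in\mathcal F$ has value $\Lambda_M(x)z$ at $i$, and $v$ accepts it. Because $v$ has $m$ neighbors in $S_i$, its explanation differs from its original explanation $\xi_v$ of $z$ by an element of $\mathcal K(r_v)$. Thus, for almost every $x$,
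$$(f(x)-f(r_v))\wedge\big(\Lambda_M(x)z-\xi_v(x)\big)=0.$$
Let $x\to r_j$. By Lemma 4(1), $\xi_v$ explains $z_j$ from $r_v$. So the edge from $v$ to $j$ could be added without changing $\mathcal F$, a contradiction. This proves (10).

*Step 5: Counting.* Adding $i$ raises the dimension by at most $d$. It can raise it only if $i$ has fewer than $m$ predecessors in $\mathcal N_i^\circ$, which by (9) has probability at most $m/k$. Therefore
$$\mathbb E\big[\dim E(S_i+i)-\dim E(S_i)\big]\le\frac{dm}k-\frac12+\frac m{2k}=-\frac1{2k}.$$
In every order, these increments sum over the active followers to $\dim E(\mathcal V^\circ)\ge0$. Hence there are no active followers. ∎

### 4.2 Detection along every maneuver

The exceptional configurations in Theorem 1 depend on $\theta$, so a maneuver could still meet a singular shape. The extra paths in Condition 1 exclude this.

**Theorem 2.** Suppose the family is nondegenerate and Condition 1 holds. For almost every $r$, the following is true for all $\theta\in\Theta$ and all $S\subset\mathcal V_f$: if $z$ vanishes outside $S$ and is accepted by every follower in $S$, then $z=0$.

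*Proof.* Fix $S$, a follower $i\in S$, its label $r_i=x$, and one of countably many charts covering $\Theta$. Consider the equations saying that $z$ vanishes outside $S$ and is accepted on $S$, together with $\|z_i\|^2>0$. They are analytic in $\theta$, the labels, $z$, and the coefficients of the explanations. By Fubini's theorem, it suffices to show that they are solvable only for a null set of labels $r_{\mathcal V-i}$.

Suppose not. Lemma 1 gives one shape $\theta$, a set $T\subset\mathcal V-i$ with $|T|\le q$, and an open set of labels outside $T+i$ that extend to solutions. Choose these labels to be generic for $\theta$. Choose them also so that some $m$-set $M\subset\mathcal N_i\setminus T$ has the property in Lemma 3 for the point $x$.

Delete $T+i$, and declare every remaining agent outside $S$ a leader. Cut each surviving path at its first agent outside $S$. Every remaining follower still has at least
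$$2(d+1)m-q-1\ge(2d+1)m+1$$
disjoint paths to leaders. The restriction of $z$ is a flex of this graph, so it is zero by Theorem 1. In particular $z_M=0$. Lemma 3 now gives $\xi_i\in\mathcal K(x)$ and $z_i=\xi_i(x)=0$, a contradiction. ∎

### 4.3 Convergence of the closed loop

Suppose Assumption 1 and Condition 1 hold, and fix $r$ as in Lemma 2 and Theorem 2. Evaluate the noise-free residual (4) at the configuration $\Psi(\theta,r_j)+z_j$, with $z$ zero on the leaders. Let $H_i(\theta)$ be its derivative in $z$ at $z=0$, and stack these matrices into $H(\theta)$.

If $H_i(\theta)z=0$, the first-order change of the bearings equals $D\gamma_i(\theta)\zeta$ for some $\zeta$. Then $i$ accepts $z$, with $\xi_i(y)=z_i+D_\theta\Psi_{r_i}(\theta,y)\zeta$. By Theorem 2,
$$\text{every principal block submatrix }H_{SS}(\theta)\text{ has full column rank.}\tag{11}$$

Write $G^\sigma=\operatorname{diag}(G_i^\sigma)$ and
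$$J_\sigma(\theta,c)=c^{-1}\chi_\sigma(\theta)G^\sigma H(\theta),\qquad \Pi(\theta,c)=(I-J_\nu)^\tau\cdots(I-J_1)^\tau .$$
We first stabilize the nominal linear system.

**Lemma 5.** The gains, the weights and $\tau$ can be chosen so that $(1+2\nu\tau)\|\Pi(\theta,c)\|\le\frac14$ on $\Theta_0\times[c_1,c_2]$.

*Proof.* Fix $\theta\in\Theta_0$. Rado's theorem [13] states that a finite list of subspaces has linearly independent representatives if every $s$ of them span a space of dimension at least $s$. For $S\subset\mathcal V_f$, list the row space of each block row of $H_{SS}$ exactly $d$ times. Property (11), applied to subsets of $S$, verifies Rado's condition. Thus $\det(GH)_{SS}$ is a nonzero polynomial in the block-diagonal matrix $G$. Choose $G$ so that all these determinants are nonzero.

We now use the scaling argument of Fisher and Fuller [14]. Write a leading block submatrix of $GH$ as $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$, with $D$ of size $d\times d$, and suppose inductively that $-A$ is Hurwitz. The matrix $\Sigma=D-CA^{-1}B$ is invertible. Multiply the last follower's gain on the left by $\mu\Sigma^{-1}$. As $\mu\downarrow0$, the Schur determinant formula shows that $d$ eigenvalues equal $\mu(1+o(1))$, while the others tend to those of $A$. The principal block determinants stay nonzero. By induction we can make $-GH(\theta)$ Hurwitz.

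A strict quadratic Lyapunov inequality for this matrix persists near $\theta$. After scaling $G$ down, we obtain a norm, a neighborhood $U\subset\Theta_1$ of $\theta$, and $\lambda>0$ such that, in that norm,
$$\|I-aGH(\theta')\|\le e^{-\lambda a}\qquad(\theta'\in U,\ 0\le a\le1/c_1).$$

By compactness, choose finitely many such pairs $(U_\sigma,G^\sigma)$, with smooth weights $\chi_\sigma$ supported in $U_\sigma$ and $\max_\sigma\chi_\sigma=1$ on $\Theta_0$. Take the smallest $\lambda$. Equivalence of norms gives a constant $\kappa$, independent of $\tau$, with
$$\|(I-J_\sigma)^\tau\|\le\kappa e^{-\lambda\tau\chi_\sigma(\theta)/c}$$
in the Euclidean norm. Hence $\|\Pi\|\le\kappa^\nu e^{-\lambda\tau/c_2}$, and any sufficiently large $\tau$ works. ∎

Let $\delta_p$ and $\delta_v$ stack the follower errors $p_i-p_i^*$ and $v_i-\dot p_i^*$, and let $u$ stack the inputs.

**Theorem 3.** Suppose Assumption 1 and Condition 1 hold. For almost every $r$, every compact $\Theta_0\subset\Theta_r$, and all $0<c_1\le c_2$, the controller (6) with the gains of Lemma 5 has the following property. For each $L$ there are $\eta,C>0$ such that, whenever Condition 2 and (5) hold and
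$$h_0\le\eta,\qquad\varepsilon\le\eta^2,\qquad \epsilon_0:=\|\delta_p(0)\|+h_0\|\delta_v(0)\|\le\eta,$$
no two agents collide, and throughout round $\ell$,
$$\|\delta_p\|+h_\ell\|\delta_v\|+h_\ell^2\|u\|\le C\big(2^{-\ell}\epsilon_0+h_\ell^2+\varepsilon\big).\tag{12}$$
If also $\varepsilon=0$ and $h_\ell\to0$, then $\delta_p\to0$, $\delta_v\to0$, and $u$ is bounded.

*Proof.* In a round with period $h$, put $e=\operatorname{col}(\delta_p,h\delta_v)$, and let $e_\ell$ be its value at the start of round $\ell$. Evaluate $J_\sigma$ at the values of $(\theta,c)$ at that time. All remainders below are uniform over the maneuvers in Condition 2, provided $\|e\|$, $h$ and $\varepsilon$ are small.

The stacked vector $\alpha^\sigma$ is a smooth function of $(\theta,c,\delta_p,w)$ that vanishes when $\delta_p=0$ and $w=0$. Its derivative in $\delta_p$ there is $J_\sigma(\theta,c)$. Since $(\theta,c)$ changes by $O(h)$ during a round,
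$$\alpha^\sigma=J_\sigma\delta_p+O(\|\delta_p\|^2+h\|\delta_p\|+\varepsilon).\tag{13}$$

Consider one cycle with initial errors $\delta_p,\delta_v$, and let $a,a'$ be its two samples of $\alpha^\sigma$. The terms $\Delta_i-\ddot p_i^*$ contribute $O(h^2)$ to $e$. So the position error at the second sample is $\delta_p+h\delta_v+O(h^2)$. Integrating (6) gives the final errors
$$\delta_p^+=\delta_p+2h\delta_v+a-2a'+O(h^2),\qquad h\delta_v^+=h\delta_v+a-a'+O(h^2).$$
Substituting (13), we obtain
$$e^+=\left(\begin{bmatrix}1&2\\0&1\end{bmatrix}\otimes(I-J_\sigma)\right)e+O(\|e\|^2+h\|e\|+h^2+\varepsilon).$$

Compose the $\nu\tau$ cycles of a round. By Lemma 5, the linear part has norm at most $(1+2\nu\tau)\|\Pi\|\le\frac14$. Replacing $h_\ell$ by $h_{\ell+1}$ cannot increase $\|e\|$. Hence there are $C_0\ge1$ and $\eta_0>0$ such that $\|e_\ell\|,h_\ell,\varepsilon\le\eta_0$ implies
$$\|e_{\ell+1}\|\le\tfrac14\|e_\ell\|+C_0\big(\|e_\ell\|^2+h_\ell\|e_\ell\|+h_\ell^2+\varepsilon\big)\tag{14}$$
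and, throughout the round,
$$\|e\|+h_\ell^2\|u\|\le C_0(\|e_\ell\|+h_\ell^2+\varepsilon).\tag{15}$$
Here $\eta_0$ is taken small enough that, cycle by cycle, all samples lie in the domains of the estimators. We also require (15) to keep the position errors below one third of the minimum desired inter-agent distance. That minimum is positive by compactness.

Take $\eta=\min\{\eta_0,1/(8C_0)\}$. By induction, (14) gives $\|e_\ell\|\le\eta$ for all $\ell$, so no collision occurs. It also gives
$$\|e_{\ell+1}\|\le\tfrac12\|e_\ell\|+C_0(h_\ell^2+\varepsilon).$$
Since $9h_\ell^2\le16h_{\ell+1}^2$, a second induction yields
$$\|e_\ell\|\le2^{-\ell}\|e_0\|+16C_0(h_\ell^2+\varepsilon).$$
Together with (15), this proves (12). The rounds cover $[0,\infty)$ by (5).

Finally, $h_\ell\ge(3/4)^\ell h_0$ implies $2^{-\ell}/h_\ell^2\le(8/9)^\ell/h_0^2$. The last assertions follow on dividing (12) by $1$, $h_\ell$ and $h_\ell^2$. ∎

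**Remark 2.** With noise $0<\varepsilon\le\eta^2$, the constant period $h_\ell=\sqrt\varepsilon$ gives bounded inputs and an ultimate position error $O(\varepsilon)$. Only the connectivity bound is independent of $n$. The gains, the round length and the constants $\eta,C$ depend on the formation.

### 4.4 Necessity of linear connectivity

**Proposition 1.** Suppose Assumption 1 holds.

1. If some follower has fewer than $m/d$ disjoint paths to the leaders, then for each $\theta$ the detection property of Theorem 2 fails at $\theta$ for almost every $r$.
2. For every integer $1\le k<m/d$ there is a $k$-rooted graph with the following property for almost every $r$. If $\Theta_0$ has nonempty interior, $c_1<c_2$ and $L>0$, then no controller achieves $\delta_p\to0$ for all maneuvers in Condition 2. This holds even without noise, uncertainty or initial error.

*Proof.* (1) We have $\dim\mathcal X=m$. Indeed, a linear relation among the spanning maps makes $D_\theta\Psi_x\zeta$ a constant multiple of $\Psi_x$. Identifiability gives $\zeta=0$, and nondegeneracy then makes the relation trivial.

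By Menger's theorem, a set $T$ with $d|T|<m$ separates some follower $i\notin T$ from the leaders. A nonzero $\xi\in\mathcal X$ vanishes at all labels in $T$, and $\xi(r_i)\ne0$ for almost every $r_i$. Let $S$ be the set of agents reachable from $i$ without meeting $T$. Put $z_j=\xi(r_j)$ on $S$ and $z_j=0$ elsewhere. Every member of $S$ is a follower with all its neighbors in $S\cup T$, so it accepts this nonzero $z$.

(2) Take $k$ leaders and $2q+2$ followers, each of which senses all other agents. The map from $(b,c,\theta)$ to the leader positions has rank at most $dk<m$. It has constant rank on some open set of allowed parameters, so one of its level sets contains a smooth arc with distinct ends.

Compare the maneuver that rests at the first end with one that moves slowly along the arc, from rest to rest. Both have the same initial state and the same stationary leaders, so any controller produces the same follower motion. The two final formations differ, because a formation determines $\theta$ by Lemma 2, and then determines $c$ and $b$. The followers cannot converge to both. ∎

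## 5 Examples

### 5.1 Affine maneuvers and morphing among shapes

Let $\Omega=\mathbb R^{d'}$ and $\Psi(A,y)=Ay$, where $A$ ranges over the $d\times d'$ matrices of rank $d$ and Frobenius norm one. Then $m=d(d'+1)$, and nondegeneracy is immediate.

To check identifiability, suppose $Ay\wedge A'y=0$ for all $y$. Adding elements of $\ker A$ to $y$ shows that $A'$ vanishes on $\ker A$. Hence $A'=BA$, where every nonzero vector is an eigenvector of $B$. So $A'=\lambda A$. Equal norms and equal directions force $\lambda=1$, while tangency to the unit sphere forces $\lambda=0$.

The case $d'=d$ gives all nonsingular affine maneuvers. For $d'=sd$, let $r_i=\operatorname{col}(r_i^1,\dots,r_i^s)$ list the positions of agent $i$ in $s$ shapes. Then (3) becomes
$$p_i^*(t)=b(t)+\sum_{a=1}^sA_a(t)r_i^a,\qquad \operatorname{rank}[A_1\ \cdots\ A_s]=d .$$
For almost every choice of $s$ planar shapes, Theorem 3 therefore applies to collision-free morphing among their affine images on every $12(2s+1)$-rooted graph, whatever the number of agents.

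### 5.2 Polynomial deformations

Let $d'=d$, and let $\Gamma(\theta,y)$ be an analytic family of polynomial maps of degree less than $N$ in $y$. Suppose its nonconstant coefficients define an injective immersion of $\Theta$. For any $\mu\ne0$, however small, set
$$\Psi(\theta,y)=\Gamma(\theta,y)+\mu\operatorname{col}(y_1^N,\dots,y_d^N).$$

The first two components of $P=\Psi_x(\theta,\cdot)$ have coprime leading forms, so they are coprime. Any polynomial map $P'$ of degree at most $N$ with $P\wedge P'=0$ is therefore a constant multiple $\lambda P$. Comparing leading forms gives $\lambda=1$ for $P'=\Psi_x(\theta',\cdot)$, and $\lambda=0$ for $P'=D_\theta\Psi_x\zeta$. The family is thus identifiable, and Theorem 3 applies on any domain $\Theta\times\Omega$ where $D_y\Psi$ is invertible.

## 6 Conclusion

For every nondegenerate analytic maneuver family that is identifiable from bearings, $2(d+1)m$ disjoint sensing paths per follower suffice for local bearing-only entrapping control of almost every configuration. The followers need no excitation, velocity measurements or communication. For fixed $d$, the linear order in $m$ cannot be improved.

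The constant is not claimed to be sharp. For planar affine maneuvers it requires 36 paths, and hence at least 36 leaders, so small networks such as the example in [1] are not covered. Determining the best constant, removing the common clock, and obtaining global convergence remain open.
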